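# Robust convex optimization: A sharp exponent for reformulation-perspectification on compact conic descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reformulation-Perspectification-Technique safely approximates a robust constraint that is convex in the uncertain parameter. It multiplies the constraints of the uncertainty set by those of the conjugate function. We determine how conservative this is in the worst case. Suppose that the uncertainty set is symmetric and $L$-dimensional, and that both this set and the epigraph of the conjugate are described, with auxiliary variables, by $N$ constraints in cones of bounded dimension. If all pairwise products are formed, then the approximation accepts every solution that is robust for the uncertainty set enlarged by a factor $O(L^{3/4}\sqrt{\log N})$. The exponent $3/4$ is optimal for this approximation, already for polyhedral descriptions of polynomial size, and the customary linear matrix inequality does not lower it. The same sharp exponent holds for lifted affine decision rules in two-stage linear systems with fixed recourse. A further level of products, still convex in the decision variables, attains $O(L^{2/3}\log^{1/3}N)$.

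**Keywords** Robust optimization · Safe approximation · Tightness factor · Linearization · Decision rules

**Mathematics Subject Classification** 90C17 · 90C25

## 1 Introduction

We study the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in\mathcal Z, \tag{1}$$

for a proper, closed and convex function $h$ on $\mathbb R^m$ and affine maps $A(\cdot)$ and $b(\cdot)$. Throughout, $\mathcal Z=-\mathcal Z\subset\mathbb R^L$ is compact and convex with nonempty interior, and $n=\min\{m,L\}$.

Checking (1) is a convex maximization problem, so one usually imposes a sufficient condition instead, called a safe approximation. Following Ben-Tal et al. [3], we say that it has *tightness factor* $\vartheta$ if it accepts every $x$ that satisfies (1) with $\vartheta\mathcal Z$ in place of $\mathcal Z$. Tightness factors are known for special classes, such as quadratic constraints under intersections of ellipsoids [5] and matrix inequalities under box uncertainty [4].

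Bertsimas et al. [7] give a construction for general $h$ and $\mathcal Z$, based on the Reformulation-Perspectification-Technique (RPT) [23]. It contains the methods of Bertsimas and Sim [8] and Roos et al. [20]. They leave two questions open: what guarantee the levels of their hierarchy provide [7, Sect. 2.5], and whether an additional linear matrix inequality (LMI) is worth its cost [7, Sect. 2.2].

One might expect the factor to be essentially linear in the dimension. Constraint (1) asks whether one convex set contains another, and with membership oracles the best factor attainable in polynomial time has order $L/\log L$, even for symmetric sets [11]. We show that RPT does polynomially better when it is applied to explicit descriptions, and we find the exact exponent.

Suppose that $\mathcal Z$ and the epigraph of the conjugate $h^*$ are each described by at most $N$ conic constraints of dimension at most $s$. Auxiliary variables are allowed and take part in the multiplications. Put

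$$\kappa=\sqrt{4\ln N+2s}.$$

Our results are as follows.

- The approximation formed from all products of a constraint of $\mathcal Z$ with a constraint of $\operatorname{epi}h^*$ has tightness factor $\kappa n^{3/4}$ (Theorem 1). No homogeneity, monotonicity or sign condition is needed.
- For every $\varepsilon>0$, there are polyhedral instances of size polynomial in $L$ on which this approximation does not have tightness factor $L^{3/4-\varepsilon}$. This remains true after adding the LMI (Theorem 3).
- Multiplying the constraints of $\operatorname{epi}h^*$ by *quadratic* inequalities for the uncertain parameter gives a convex safe approximation with tightness factor $(\kappa n)^{2/3}$ (Theorem 2).

This answers both questions of [7] in the worst-case sense. The lower bound concerns the method applied to a given description. It does not exclude a better description of the same sets, and we do not prove that the exponent $2/3$ is sharp.

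Section 2 defines the approximation and proves its guarantee. Section 3 treats the two semidefinite strengthenings, and Sect. 4 constructs the matching instances. Section 5 derives the consequence for decision rules and discusses related work. Section 6 concludes.

### 1.1 Examples

**Functions.** The standard examples admit descriptions with $s\le3$ and $N=O(m)$. For a maximum of linear functions, or a sum of such maxima, the domain of $h^*$ is a product of simplices. For the Euclidean norm it is described by $w_i^2\le r_i$ and $\sum_i r_i\le1$. For the log-sum-exp function, the epigraph of $h^*$ is described by

$$w_i\ln w_i\le r_i,\qquad \sum_i r_i\le w_0,\qquad \sum_i w_i=1.$$

More generally, conic duality turns a strictly feasible description of $\operatorname{epi}h$ by linear, second-order, power and exponential cones into a description of $\operatorname{epi}h^*$ of comparable size with $s\le 3$. Large semidefinite blocks are not covered in a useful way, since $\kappa$ grows with $s$.

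**Uncertainty sets.** Boxes, budget sets and ellipsoids have such descriptions. So do their intersections, Minkowski sums and linear images.

**The description matters.** Let $\mathcal Z=[-1,1]^L$, and consider $\|xz\|_\infty-1\le0$ with $x\ge0$. This holds on $\mathcal Z$ exactly when $x\le1$. Suppose that the domain of $h^*$ enters RPT as the single constraint $\|w\|_1\le1$. Its products with $1\pm z_i\ge0$ are satisfied by $z=w=0$ with the identity matrix in place of $wz^\top$. The approximation then forces $x\le1/L$.

### 1.2 Notations

We write $\|\cdot\|$ for the norm with unit ball $\mathcal Z$ and $\|\cdot\|_*$ for its dual norm. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, the Frobenius norm by $\|\cdot\|_F$, and the trace inner product by $\langle\cdot,\cdot\rangle$. The eigenvalues $\lambda_i(M)$ may be complex and are counted with algebraic multiplicity. The dual of a cone $\mathcal C$ is $\mathcal C^*$, and $[N]=\{1,\dots,N\}$.

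For a nonempty bounded set $\mathcal X$, let $|\delta|_{\mathcal X}=\sup_{p\in\mathcal X}|\delta^\top p|$. We call $\mathcal X$ *thin* if it lies in a union of at most $N$ subspaces of dimension at most $s$.

## 2 The tightness of the product approximation

We use homogeneous coordinates $\xi=(\xi_0,\dots)$ and $\eta=(\eta_0,\dots)$, and write $e_0$ for the first unit vector in either space.

**Assumption 1** There are cones

$$\mathcal C=\{\xi: G_i\xi\in\mathcal K_i,\ i\in[N]\},\qquad \mathcal D=\{\eta: G'_i\eta\in\mathcal K'_i,\ i\in[N]\},$$

where the $\mathcal K_i$ and $\mathcal K_i'$ are closed convex cones in spaces of dimension at most $s$. The inequalities $\xi_0\ge0$ and $\eta_0\ge0$ are among the constraints. The slices $\mathcal C_1=\{\xi\in\mathcal C:\xi_0=1\}$ and $\mathcal D_1=\{\eta\in\mathcal D:\eta_0=1\}$ satisfy

$$\mathcal Z=\{P\xi:\xi\in\mathcal C_1\},\qquad \operatorname{epi}h^*=\{(Q\eta,f^\top\eta):\eta\in\mathcal D_1\}$$

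for some matrices $P,Q$ and a vector $f$.

Since $h=h^{**}$, constraint (1) states that $\xi^\top F(x)\eta\le0$ on $\mathcal C_1\times\mathcal D_1$, where

$$F(x)=P^\top A(x)^\top Q+e_0\,(Q^\top b(x)-f)^\top .$$

Any set $\Phi$ that contains all these matrices $\xi\eta^\top$ therefore gives a safe approximation that is convex in $x$:

$$\langle F(x),V\rangle\le0,\qquad\forall V\in\Phi. \tag{2}$$

Let $\mathcal U=\bigcup_iG_i^\top\mathcal K_i^*$ and $\mathcal V=\bigcup_iG_i'^\top\mathcal K_i'^*$ collect the linear inequalities implied by the individual constraints. Their closed conic hulls are $\mathcal C^*$ and $\mathcal D^*$. The *product approximation* is (2) with $\Phi$ equal to

$$\Theta_\otimes=\{V:\ V_{00}=1,\quad u^\top Vv\ge0\ \ \forall u\in\mathcal U,\ v\in\mathcal V\}.$$

If $\mathcal C$ is given by linear inequalities, this is the level $\Theta_1$ of [7], applied with the auxiliary variables included. It then consists of $N^2$ conic constraints of the types that describe $h^*$.

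In general, $\Theta_\otimes$ is the level $\Theta_3$ of [7], where we take the product of two convex constraints to mean all products of their supporting linear inequalities. Each such product is a convex condition on a matrix of size at most $s\times s$. For two second-order cones it has an LMI description [14]. We use this full product, and not only the three inequalities listed in [7, Example 2].

**Theorem 1** (Tightness of the Product Approximation) *Under Assumption 1, approximation (2) with $\Phi=\Theta_\otimes$ has tightness factor $\kappa n^{3/4}$.*

The proof has three steps:

- **Step 1.** Express the violation as the trace of a matrix $M$, and bound $M$ in terms of two thin sets.
- **Step 2.** Turn bounds in terms of thin sets into bounds on eigenvalues.
- **Step 3.** Apply Step 2 to $M^2$.

### 2.1 Step 1: Conditional points

Fix an $x$ that satisfies (1) on $\vartheta\mathcal Z$. Put $Y=\vartheta A(x)^\top Q$ and $t=f-Q^\top b(x)$. Then

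$$\|P\xi\|\le\xi_0\quad(\xi\in\mathcal C),\qquad \|Y\eta\|_*\le t^\top\eta\quad(\eta\in\mathcal D). \tag{3}$$

On $\mathcal C_1$ and $\mathcal D_1$, these inequalities are the definition of $\mathcal Z$ and the robust constraint. They extend to the cones by homogeneity and continuity.

For $V\in\Theta_\otimes$, define

$$M=PVY^\top,\qquad \nu=e_0^\top Vt\ge0 .$$

The matrix $M$ has rank at most $n$, and

$$\langle F(x),V\rangle=\operatorname{Tr}(M)/\vartheta-\nu. \tag{4}$$

We have $Vv\in\mathcal C$ for $v\in\mathcal V$, and $V^\top u\in\mathcal D$ for $u\in\mathcal U$. These vectors play the role of conditional expectations given one constraint. Consider

$$\mathcal X=\{PVv:\ v\in\mathcal V,\ e_0^\top Vv\le1\},\qquad \mathcal Y=\{YV^\top u:\ u\in\mathcal U,\ u^\top Vt\le1\}.$$

Both sets are thin. By (3), they lie in the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$, respectively.

**Lemma 1** *For all $\gamma,\delta\in\mathbb R^L$, we have $\|M\gamma\|\le\nu|\gamma|_{\mathcal Y}$ and $\|M^\top\delta\|_*\le\nu|\delta|_{\mathcal X}$. Consequently,*

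$$|\delta^\top M^2\gamma|\le\nu^2\,|\delta|_{\mathcal X}\,|\gamma|_{\mathcal Y}. \tag{5}$$

*Proof* Let $\tau=|\gamma|_{\mathcal Y}$. Every $u\in\mathcal U$ satisfies $|u^\top VY^\top\gamma|\le\tau\,u^\top Vt$. This follows by scaling if $u^\top Vt>0$, and from (3) if $u^\top Vt=0$. Hence $\xi_\pm=V(\tau t\pm Y^\top\gamma)$ belongs to $\mathcal C$, and

$$2\|M\gamma\|=\|P\xi_+-P\xi_-\|\le e_0^\top(\xi_++\xi_-)=2\tau\nu .$$

The second bound follows in the same way from $V^\top(|\delta|_{\mathcal X}\,e_0\pm P^\top\delta)\in\mathcal D$. Finally, $\delta^\top M^2\gamma=(M^\top\delta)^\top(M\gamma)$. □

### 2.2 Step 2: An eigenvalue inequality

**Lemma 2** *If $\mathcal X$ is thin and $\delta$ is a centered Gaussian vector, then*

$$\mathbb E|\delta|_{\mathcal X}^2\le\kappa^2\sup_{p\in\mathcal X}\mathbb E(\delta^\top p)^2 .$$

*Proof* Write $\delta=\Sigma^{1/2}g$ with $g$ standard Gaussian, and let $\sigma^2$ be the supremum. The set $\Sigma^{1/2}\mathcal X$ is thin and has Euclidean radius $\sigma$. So $|\delta|_{\mathcal X}\le\sigma\max_{i\in[N]}\|\Pi_ig\|_2$ for orthogonal projections $\Pi_i$ of rank at most $s$. Since $\mathbb E\exp(\|\Pi_ig\|_2^2/4)\le2^{s/2}$, Jensen's inequality gives

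$$\mathbb E\max_i\|\Pi_ig\|_2^2\le4\ln(N2^{s/2})\le\kappa^2. \qquad □$$

The next proof combines the randomization argument behind the bound of Nemirovski et al. [16] with factorization through Hilbert space, a standard tool of Banach space theory [17].

**Lemma 3** *Let $\mathcal X,\mathcal Y\subset\mathbb R^L$ be thin sets with $|p^\top y|\le1$ for all $p\in\mathcal X$ and $y\in\mathcal Y$. If a matrix $B$ satisfies $|\delta^\top B\gamma|\le|\delta|_{\mathcal X}|\gamma|_{\mathcal Y}$ for all $\delta,\gamma$, then $\sum_i|\lambda_i(B)|^2\le\kappa^4$.*

*Proof* Let $\mathcal S_1$ and $\mathcal S_2$ be the closed convex hulls of $\{pp^\top:p\in\mathcal X\}$ and $\{yy^\top:y\in\mathcal Y\}$. For every centered, jointly Gaussian pair $(\delta,\gamma)$, Lemma 2 gives

$$2\,\mathbb E\,\delta^\top B\gamma\le\mathbb E|\delta|_{\mathcal X}^2+\mathbb E|\gamma|_{\mathcal Y}^2\le\kappa^2\max_{S_1\in\mathcal S_1,\,S_2\in\mathcal S_2}\mathbb E\big[\delta^\top S_1\delta+\gamma^\top S_2\gamma\big].$$

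The first and last expectations are linear in the covariance matrix of $(\delta,\gamma)$. Apply the minimax theorem over covariance matrices of trace one. It gives a single pair $(S_1,S_2)$ with

$$\begin{pmatrix}\kappa^2S_1&-B\\-B^\top&\kappa^2S_2\end{pmatrix}\succeq0 .$$

Thus $B=\kappa^2S_1^{1/2}CS_2^{1/2}$ for some $C$ with $\|C\|_2\le1$. The matrix $B$ has the same eigenvalues as $\kappa^2CS_2^{1/2}S_1^{1/2}$, so Schur's inequality yields

$$\sum_i|\lambda_i(B)|^2\le\kappa^4\|S_2^{1/2}S_1^{1/2}\|_F^2=\kappa^4\operatorname{Tr}(S_1S_2).$$

The last trace is at most one, because $\operatorname{Tr}(pp^\top yy^\top)=(p^\top y)^2\le1$. □

### 2.3 Step 3: The trace bound

*Proof of Theorem 1* If $\nu=0$, then $M=0$ by Lemma 1. Otherwise, (5) allows us to apply Lemma 3 to $B=M^2/\nu^2$. In both cases, $\sum_i|\lambda_i(M)|^4\le\kappa^4\nu^4$. At most $n$ eigenvalues are nonzero, so Hölder's inequality gives $\operatorname{Tr}M\le\kappa n^{3/4}\nu$. For $\vartheta=\kappa n^{3/4}$, the right-hand side of (4) is nonpositive. □

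**Remark 1** Lemma 1 implies $\|M\gamma\|\le\nu\|\gamma\|$, and hence $|\lambda_i(M)|\le\nu$, whatever $N$ and $s$ are. So the factor $n$ is always valid. By Sect. 1.1, it is sharp when the description is unrestricted.

**Remark 2** If $\mathcal Z$ is not symmetric, take $\operatorname{conv}(\mathcal Z\cup-\mathcal Z)$ as the unit ball of $\|\cdot\|$. The proofs of Theorem 1 and of Theorem 2 below then show that $x$ is accepted whenever (1) holds on both $\vartheta\mathcal Z$ and $-\vartheta\mathcal Z$.

## 3 Adding semidefinite constraints

### 3.1 Case when the moment matrix is constrained

Write $\xi=(1,\xi')$ and $\eta=(1,\eta')$, and let $V'$ be the block of $V$ that linearizes $\xi'\eta'^\top$. Define $\Theta_{LMI}$ as the set of all $V\in\Theta_\otimes$ for which there are finitely supported probability measures $\alpha$ on $\mathcal C_1$ and $\beta$ on $\mathcal D_1$, with means $Ve_0$ and $V^\top e_0$, such that

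$$\begin{pmatrix}1&\mathbb E_\alpha\xi'^\top&\mathbb E_\beta\eta'^\top\\ \mathbb E_\alpha\xi'&\mathbb E_\alpha\xi'\xi'^\top&V'\\ \mathbb E_\beta\eta'&V'^\top&\mathbb E_\beta\eta'\eta'^\top\end{pmatrix}\succeq0. \tag{6}$$

This is the LMI of [7, Eq. (11)] in its strongest form: the diagonal blocks satisfy *every* quadratic inequality that is valid on $\mathcal C_1$ or on $\mathcal D_1$. Theorem 1 applies to it, since $\Theta_{LMI}\subseteq\Theta_\otimes$.

**Proposition 1** (Redundancy of the LMI) *Suppose that $h\ge0$, and that $\mathcal C$ and $\mathcal D$ have nonempty interiors. Then $\Theta_{LMI}$ and $\Theta_\otimes$ accept the same vectors $x$.*

*Proof* Since $h\ge0$, we have $(0,0)\in\operatorname{epi}h^*$. After translating $\eta'$, we may assume that $e_0\in\mathcal D_1$ represents this point. Then $F(x)e_0=0$.

Let $V\in\Theta_\otimes$ satisfy $\langle F(x),V\rangle>0$. Choose finitely supported measures $\alpha$ and $\beta$ under which $\xi'$ and $\eta'$ have positive definite covariance matrices. Denote their means by $\bar\xi$ and $\bar\eta$. Writing $[p]$ for the point mass at $p$, consider the triples

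$$(V,\,[Ve_0],\,[V^\top e_0]),\qquad(\bar\xi\bar\eta^\top,\,\alpha,\,\beta),\qquad(\bar\xi e_0^\top,\,\alpha,\,[e_0]).$$

Each satisfies the conditions that define $\Theta_{LMI}$, except possibly (6). Take their convex combination with weights proportional to $1$, $\epsilon$ and $R$.

The objective value of the combination is a positive multiple of $\langle F(x),V\rangle+\epsilon\,\bar\xi^\top F(x)\bar\eta$. Fix $\epsilon>0$ so small that this is positive. The first two triples together contribute a positive definite lower right block to (6). The third contributes a positive definite block in the coordinates $(1,\xi')$ and zeros elsewhere. By a Schur complement, (6) holds for large $R$. □

Replacing $h$ by $\max\{h,0\}$ does not change constraint (1). The LMI can help for particular functions $h$, but this replacement removes its effect.

### 3.2 Case when the squares are multiplied

The preceding proof works because the violation can be given arbitrarily small weight in (6). To prevent this, we multiply the squares in $\xi$ by the constraints on $\eta$.

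Consider trilinear forms $\Psi$, symmetric in their first two arguments, that linearize $(u^\top\xi)(u'^\top\xi)(v^\top\eta)$. We impose $\Psi(e_0,e_0,e_0)=1$ and

$$\Psi(u,u',v)\ge0,\qquad\Psi(a,a,v)\ge0,\qquad\forall u,u'\in\mathcal U,\ \ \forall v\in\mathcal V,\ \ \forall a. \tag{7}$$

Let $\Theta_Q\subseteq\Theta_\otimes$ consist of the matrices $V$ defined by $u^\top Vv=\Psi(u,e_0,v)$. This set contains all $\xi\eta^\top$ with $\xi\in\mathcal C_1$ and $\eta\in\mathcal D_1$, and it does not depend on $x$. For descriptions by linear inequalities, (7) amounts to $O(N^3)$ linear inequalities and $N$ LMIs. Conditions of this type are dual to the certificates used for quadratic decision rules, as in Xu and Hanasusanto [22]. Our contribution is the guarantee.

**Theorem 2** (Tightness of the Quadratic Level) *Under Assumption 1, approximation (2) with $\Phi=\Theta_Q$ has tightness factor $(\kappa n)^{2/3}$.*

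*Proof* We use the notation of Sect. 2.1. By (4), it suffices to show that $\operatorname{Tr}M\le(\kappa n)^{2/3}\nu$. The case $\nu=0$ follows from Lemma 1. The argument will not use the normalization of $\Psi$, so we rescale $\Psi$ to have $\nu=1$. Note that (7) extends to $u,u'\in\mathcal C^*$ and $v\in\mathcal D^*$, and that $t\in\mathcal D^*$.

Define $\Sigma\succeq0$ by $\delta^\top\Sigma\delta=\Psi(P^\top\delta,P^\top\delta,t)$. If $\|\delta\|_*\le1$, then $e_0\pm P^\top\delta\in\mathcal C^*$. Multiplying these two inequalities gives $1-\delta^\top\Sigma\delta\ge0$. Hence

$$\|\Sigma^{1/2}y\|_2\le1\qquad\forall y\in\mathcal Y. \tag{8}$$

Next, fix any $\delta$ and $\tau>0$, and put $a_\pm=\tau e_0\pm P^\top\delta$. The vectors $\eta_\pm=\Psi(a_\pm,a_\pm,\cdot)$ lie in $\mathcal D$ by (7). Therefore (3) gives

$$4\tau\|M^\top\delta\|_*=\|Y\eta_+-Y\eta_-\|_*\le t^\top(\eta_++\eta_-)=2\tau^2+2\delta^\top\Sigma\delta .$$

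Optimizing over $\tau$ yields $\|M^\top\delta\|_*\le\|\Sigma^{1/2}\delta\|_2$. So $M^\top=W\Sigma^{1/2}$ for a matrix $W$ with $\|Wg\|_*\le\|g\|_2$ for all $g$. In particular,

$$\|W^\top p\|_2\le1\qquad\forall p\in\mathcal X. \tag{9}$$

The matrix $R=W^\top\Sigma^{1/2}$ has the same eigenvalues as $M=\Sigma^{1/2}W^\top$, and $R^3=W^\top M^2\Sigma^{1/2}$. Choose an orthogonal matrix $O$ such that $\operatorname{Tr}(O^\top R^3)$ is the sum of the singular values of $R^3$. Let $g$ be standard Gaussian, and set $\gamma=\Sigma^{1/2}g$ and $\delta=WOg$. By (8), (9) and Lemma 2, both $\mathbb E|\gamma|_{\mathcal Y}^2$ and $\mathbb E|\delta|_{\mathcal X}^2$ are at most $\kappa^2$. Weyl's inequality and (5) now give

$$\sum_i|\lambda_i(M)|^3\le\operatorname{Tr}(O^\top R^3)=\mathbb E\,\delta^\top M^2\gamma\le\mathbb E\,|\delta|_{\mathcal X}|\gamma|_{\mathcal Y}\le\kappa^2 .$$

Hölder's inequality completes the proof. □

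## 4 Obtaining a matching lower bound

**Theorem 3** (Sharpness of the Exponent) *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for infinitely many $L$, there are a symmetric polytope $\mathcal Z\subset\mathbb R^L$ and a piecewise linear convex function $h:\mathbb R^L\to\mathbb R$ with the following properties.*

*a) The sets $\mathcal Z$ and $\operatorname{epi}h^*$ have descriptions as in Assumption 1 by at most $L^{C_\varepsilon}$ linear inequalities.*

*b) We have $h(z)\le0$ for all $z\in L^{3/4-\varepsilon}\mathcal Z$.*

*c) With these descriptions, $A=I$ and $b=0$, condition (2) fails for both $\Theta_\otimes$ and $\Theta_{LMI}$.*

We start from an instance of constant size with a large gap, in which the number of inequalities is irrelevant. A tensor power amplifies the gap while keeping the size polynomial. A random projection then reduces the dimension. The main difficulty is to control all feasible points of the tensor power precisely enough for the gap to survive the projection.

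### 4.1 Step 1: An instance of constant size

Fix $\rho=2^j$ with $j\ge3$, and let $c=\rho^6$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $\rho^2$. It is symmetric and orthogonal, its entries are $\pm1/\rho$, and its trace is zero. For $a\in\{1,2,3\}$, let $\Gamma_a$ act as $H$ on the $a$th factor of $\mathbb R^c=(\mathbb R^{\rho^2})^{\otimes3}$ and as the identity on the others. Put

$$S=\tfrac13(\Gamma_1+\Gamma_2+\Gamma_3),\qquad T=-\tfrac19S^{-1}\Gamma_1\Gamma_2\Gamma_3S^{-1}.$$

The $\Gamma_a$ commute, and each of the eight sign patterns of their eigenvalues has multiplicity $c/8$. So $S$ has eigenvalues $\pm1$ and $\pm\frac13$, and $T$ is symmetric with $\|T\|_2\le1$. The eigenvalue of $ST$ is $-\frac19$ on the two constant sign patterns and $\frac13$ on the other six. Hence

$$\operatorname{Tr}(ST)=\tfrac29c,\qquad |(STS)_{il}|\le\rho^{-3}\quad\forall i,l. \tag{10}$$

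Let $\Omega=\{\pm\rho e_i:i\in[c]\}$. Draw a pair $(\omega,\omega')\in\Omega^2$ as follows. Choose $a\in\{1,2,3\}$ and a sign $\sigma$ uniformly, and choose $(i,l)$ with probability $|(\Gamma_a)_{il}|/(\rho c)$. Set

$$\omega=\sigma\rho e_i,\qquad\omega'=\sigma\operatorname{sign}((\Gamma_a)_{il})\,\rho e_l .$$

This law $\pi$ is symmetric in $\omega$ and $\omega'$ and has uniform marginals. Moreover,

$$\mathbb E\,\omega\omega'^\top=\rho^{-5}S,\qquad\mathbb E[\omega\mid\omega'=\pm\rho e_l]=\pm Se_l. \tag{11}$$

Choose a symmetric polytope between the Euclidean balls of radii $\rho^{-5/2}$ and $2\rho^{-5/2}$. Let $K$ be the convex hull of this polytope and the points $\pm Se_l$. Then $K$ lies in the Euclidean unit ball, and (10) gives

$$|p^\top Tp'|\le2\rho^{-5/2}\qquad\forall p,p'\in K. \tag{12}$$

Write $K=\{p:a^\top p\le1,\ a\in\mathcal A\}$ with $\mathcal A=-\mathcal A$ finite. Every $a\in\mathcal A$ has $\|a\|_2\le\rho^{5/2}$. Let $\mathcal F$ be the family of functions on $\Omega$ that consists of the indicators of single points and the functions $1-a^\top\omega$ with $a\in\mathcal A$. Each has positive mean under the uniform law, and

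$$\mathbb E_\pi\,\varphi(\omega)\varphi'(\omega')\ge0\qquad\forall\varphi,\varphi'\in\mathcal F. \tag{13}$$

For two indicators this is clear. For an indicator and an affine function, it holds because the conditional means in (11) lie in $K$. For two affine functions, the expectation is $1+\rho^{-5}a^\top Sa'\ge0$.

### 4.2 Step 2: The tensor power

For a large integer $k$, set

$$d=3jk,\qquad\Lambda=\rho^{6j+2},\qquad r=\Lambda d,\qquad L=\rho^{4d}.$$

Thus $\rho^{3k}=2^d$ and $(\rho/\sqrt\Lambda)^k=\rho^{-d}$. Let $\mathcal G$ be the polytope of probability laws $\xi$ on $\Omega^r$ that satisfy

$$\mathbb E_\xi\prod_{l=1}^r\varphi_l(\omega_l)\ge0\qquad\forall\varphi_1,\dots,\varphi_r\in\mathcal F. \tag{14}$$

The uniform law satisfies these inequalities strictly.

Split the $r$ coordinates into $d$ consecutive groups of size $\Lambda$. Let $X_i\in\mathbb R^{\Lambda c}$ be the concatenation of the vectors $\omega_l$ in group $i$, divided by $\sqrt\Lambda$. Then $\|X_i\|_2=\rho$. Define

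$$p(\xi)=\mathbb E_\xi[X_1\otimes\dots\otimes X_d],\qquad\hat T=(I_\Lambda\otimes T)^{\otimes d},\qquad K_\Lambda=\Lambda^{-1/2}K^\Lambda .$$

Let $\mathcal N^+$ be the set of tensors $v_1\otimes\dots\otimes v_d$ in which each factor is a vertex of $K_\Lambda$ or a point of $\Lambda^{-1/2}\Omega^\Lambda$. Let $\mathcal N\subseteq\mathcal N^+$ consist of the tensors with at most $k$ factors of the second kind. Both sets are symmetric, and $\ln|\mathcal N^+|=O_\rho(d)$. Elements of $\mathcal N^+$ have Euclidean norm at most $\rho^d$. For $v,v'\in\mathcal N$ we have

$$\|v\|_2\le\rho^k\le2^d,\qquad|v^\top\hat Tv'|\le(2\rho^{-5/2})^{d-2k}\rho^{2k}\le16^d\rho^{-2d}. \tag{15}$$

The second bound holds because, in at least $d-2k$ positions, both factors lie in $K_\Lambda$ and (12) applies.

The next lemma says that $p(\xi)$ is a combination of elements of $\mathcal N$ up to an exponentially small error. It is in the spirit of Renner's exponential de Finetti theorem [19] and of the de Finetti theorems for non-signalling distributions in [9]. We give a direct martingale proof, which needs no permutation symmetry.

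**Lemma 4** (Decomposition) *For every $\xi\in\mathcal G$, we have $p(\xi)\in3^d\operatorname{conv}\mathcal N+\mathcal R$, where*

$$\mathcal R=\{v\in4^d\operatorname{conv}\mathcal N^+:\ \|v\|_2\le2^d\rho^{-d}\}.$$

*Proof* In (14), use indicators before position $l$ and an affine function at position $l$, and sum over all indicators after position $l$. This shows that $\mathbb E_\xi[\omega_l\mid\omega_1,\dots,\omega_{l-1}]\in K$ almost surely. Let $\mu_i\in K_\Lambda$ be the concatenation of these conditional means in group $i$, divided by $\sqrt\Lambda$. Put $\Delta_i=X_i-\mu_i$.

The blocks of $\Delta_i$ are martingale differences. So every vector $a$ determined by the earlier groups satisfies

$$\mathbb E[(a^\top\Delta_i)^2\mid X_1,\dots,X_{i-1}]\le(\rho^2/\Lambda)\|a\|_2^2 .$$

For $J\subseteq[d]$ and a deterministic tensor $a$, it follows that

$$\mathbb E\Big\langle a,\bigotimes_{i\in J}\Delta_i\Big\rangle^2\le(\rho^2/\Lambda)^{|J|}\|a\|_2^2. \tag{16}$$

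To see this, apply the previous bound to the last index in $J$, and use induction on each slice of $a$ along that index.

Let $D_J$ be the tensor product with factors $\Delta_i$ for $i\in J$ and $\mu_i$ for $i\notin J$. Then $p(\xi)=\sum_J\mathbb ED_J$. Take a unit tensor $a$, and let $a_\iota$ denote its slices obtained by fixing all indices outside $J$. Since $\|\bigotimes_{i\notin J}\mu_i\|_2\le1$, the Cauchy–Schwarz inequality gives

$$\langle a,D_J\rangle^2\le\sum_\iota\Big\langle a_\iota,\bigotimes_{i\in J}\Delta_i\Big\rangle^2 .$$

Together with (16), this implies $\|\mathbb ED_J\|_2\le(\rho/\sqrt\Lambda)^{|J|}$. The sum of the terms with $|J|>k$ therefore has norm at most $2^d\rho^{-d}$.

In the terms with $|J|\le k$, expand $\Delta_i=X_i-\mu_i$. This produces at most $3^d$ signed tensors, each of which lies in $\operatorname{conv}\mathcal N$ by multilinearity. So these terms sum to an element of $3^d\operatorname{conv}\mathcal N$. Since $p(\xi)\in\operatorname{conv}\mathcal N^+$, the remaining terms sum to an element of $4^d\operatorname{conv}\mathcal N^+$. □

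Now let $(\omega_l,\omega_l')$, $l\in[r]$, be independent pairs with law $\pi$. By (11),

$$\hat S:=\mathbb E\Big[\Big(\bigotimes_iX_i\Big)\Big(\bigotimes_iX_i'\Big)^{\!\top}\Big]=\big(\Lambda^{-1}\rho^{-5}I_\Lambda\otimes S\big)^{\otimes d}.$$

Using (10), we obtain

$$\operatorname{Tr}(\hat S\hat T)=(2\rho/9)^d,\qquad\|\hat S\hat T\|_F\le(\rho^{-2}\Lambda^{-1/2})^d\le\rho^{-4d}. \tag{17}$$

### 4.3 Step 3: Reducing the dimension

We write $a\lesssim b$ if $a\le C^db$ for all sufficiently large $k$, where $C$ is an absolute constant. The threshold on $k$ may depend on $\rho$, but $C$ may not.

**Lemma 5** *For large $k$, there is an $L\times(\Lambda c)^d$ matrix $G$ of rank $L$ such that:*

*a) $\|Gv\|_2\lesssim\rho^{-d}$ for all $v\in\mathcal R\cup\hat T\mathcal R$;*

*b) $|(Gv)^\top Gv'-v^\top v'|\le2^d\rho^{-2d}\|v\|_2\|v'\|_2$ for all $v,v'\in\mathcal N\cup\hat T\mathcal N$;*

*c) the matrix $\hat M=G\hat S\hat TG^\top$ satisfies $\|\hat M-\lambda I\|_F\le5\rho^{-4d}$, where $\lambda=(2\rho/9)^d/L$.*

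*Proof* Give $G$ independent centered Gaussian entries of variance $1/L$. It has rank $L$ almost surely.

a) Chevet's inequality [21, Sect. 8.7] states that, for a bounded set $\mathcal B$, a standard Gaussian vector $g$ and an absolute constant $C$,

$$\mathbb E\sup_{v\in\mathcal B}\|Gv\|_2\le C\Big(\sup_{v\in\mathcal B}\|v\|_2+L^{-1/2}\,\mathbb E\sup_{v\in\mathcal B}g^\top v\Big).$$

For $\mathcal B=\mathcal R\cup\hat T\mathcal R$, the radius is at most $2^d\rho^{-d}$, and the last expectation is at most $4^d\rho^d\sqrt{2\ln(2|\mathcal N^+|)}$. Since $L^{-1/2}=\rho^{-2d}$, Markov's inequality gives a) with probability at least $0.9$.

b) For a unit vector $v$ and $0<\epsilon<1$, the chi-square tail bound gives

$$\mathbb P\big(\big|\|Gv\|_2^2-1\big|>\epsilon\big)\le2e^{-L\epsilon^2/8}.$$

By polarization, b) fails for a fixed pair with probability at most $4\exp(-4^d/8)$. There are $\exp(O_\rho(d))$ pairs, so b) holds with probability tending to one.

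c) We have $\mathbb E\hat M=\lambda I$. Each entry of $\hat M$ has variance at most $2\|\hat S\hat T\|_F^2/L^2$. By (17) and Markov's inequality, c) fails with probability at most $2/25$.

All the requirements thus hold together with positive probability. □

### 4.4 Step 4: The robust constraint

*Proof of Theorem 3* Define the linear maps $z(\xi)=Gp(\xi)$ and $y(\zeta)=G\hat Tp(\zeta)$. Put $\mathcal Z_0=G\mathcal N$, $\mathcal Y_0=G\hat T\mathcal N$ and $\tau=20^d\rho^{-2d}$. By (15) and Lemma 5b), all $z_0\in\mathcal Z_0$ and $y_0\in\mathcal Y_0$ have squared Euclidean norm at most $2\cdot4^d$ and satisfy

$$|z_0^\top y_0|\le(16^d+8^d)\rho^{-2d}\le\tau. \tag{18}$$

Since $\lambda\le\rho^{-3d}$, Lemma 5c) gives

$$|y_0^\top\hat Mz_0|\le\lambda\tau+10\cdot4^d\rho^{-4d}\le\tau^2,\qquad\operatorname{Tr}\hat M\ge(2\rho/9)^d-5\rho^{-2d}. \tag{19}$$

Consider the polytopes

$$\mathcal G_1=\{\xi\in\mathcal G:\ y_0^\top z(\xi)\le\tau\ \ \forall y_0\in\mathcal Y_0\},\qquad\mathcal G_2=\{\zeta\in\mathcal G:\ z_0^\top y(\zeta)\le\tau\ \ \forall z_0\in\mathcal Z_0\}.$$

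We call the added inequalities *cuts*. Each polytope has at most $|\mathcal F|^r+|\mathcal N|=L^{O_\rho(1)}$ inequalities, all strict at the uniform law. Let $\mathcal Z=z(\mathcal G_1)$. It has nonempty interior because $z(\cdot)$ is onto and vanishes at the uniform law. It is symmetric because reversing all signs in the first group preserves $\mathcal G_1$ and negates $z$.

*The true value is small.* Let $z\in\mathcal Z$ and $y\in y(\mathcal G_2)$. By Lemmas 4 and 5a), we can write $z=z'+z''$ and $y=y'+y''$, where

$$z'\in3^d\operatorname{conv}\mathcal Z_0,\qquad y'\in3^d\operatorname{conv}\mathcal Y_0,\qquad\|z''\|_2,\|y''\|_2\lesssim\rho^{-d}.$$

The cuts and (18) give

$$z^\top y=z'^\top y+z^\top y'-z'^\top y'+z''^\top y''\lesssim\rho^{-2d}. \tag{20}$$

*The relaxed value is large.* Let $\Pi$ be the matrix of the law $\pi^{\otimes r}$, with rows and columns indexed by $\Omega^r$. We use $\Pi$ in place of $\xi\zeta^\top$, and we homogenize the inequalities by total mass. The product of two linear functions $\mathbb E_\xi\psi$ and $\mathbb E_\zeta\psi'$ then linearizes to $\mathbb E_{\pi^{\otimes r}}\psi(\omega)\psi'(\omega')$. In particular, $z$ and $y$ linearize to zero, and $zy^\top$ linearizes to $\hat M$. Every product of an inequality of $\mathcal G_1$ with an inequality of $\mathcal G_2$ is nonnegative:

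- A product of two inequalities (14) factorizes over the $r$ coordinates, so it is nonnegative by (13).
- Consider a cut of $\mathcal G_1$ and an inequality (14) of $\mathcal G_2$, given by $\varphi_1',\dots,\varphi_r'$. By (13), each vector $\mathbb E[\omega\,\varphi_l'(\omega')]/\mathbb E\varphi_l'(\omega')$ lies in $K$. By independence, the mean of $\bigotimes_iX_i$ under the normalized weight $\prod_l\varphi'_l(\omega_l')$ is a tensor product of points of $K_\Lambda$. It thus lies in $\operatorname{conv}\mathcal N$, and its image under $G$ satisfies the cut by (18). The same argument applies with the two sides exchanged.
- A product of two cuts equals $\tau^2+y_0^\top\hat Mz_0$, which is nonnegative by (19).

*The function.* Let $\theta=\frac12\operatorname{Tr}\hat M>0$, and define

$$h(z)=\max\Big\{0,\ \max_{\zeta\in\mathcal G_2}y(\zeta)^\top z-\theta\Big\}.$$

Let $\mathcal C$ be the cone over $\mathcal G_1$, with total mass as the coordinate $\xi_0$. Let $\mathcal D$ consist of all $\eta=(\eta_0,\zeta,w_0)$ such that $\zeta$ lies in the cone over $\mathcal G_2$ and

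$$\mathbf 1^\top\zeta\le\eta_0,\qquad\theta\,\mathbf 1^\top\zeta\le w_0. \tag{21}$$

Then $\operatorname{epi}h^*=\{(y(\zeta),w_0):\eta\in\mathcal D_1\}$, which proves a).

The matrix $V=(\Pi\mathbf 1,\ \Pi,\ \theta\,\Pi\mathbf 1)$ lies in $\Theta_\otimes$, because the products with (21) vanish and the others were checked above. Its objective value is $\operatorname{Tr}\hat M-\theta>0$. Since $h\ge0$ and both cones have nonempty interiors, Proposition 1 completes the proof of c).

Finally, (19) and (20) show that $h\le0$ on $\vartheta\mathcal Z$, where

$$\vartheta=C^{-d}\rho^{3d}=L^{\,3/4-\ln C/(4\ln\rho)}$$

and $C$ is an absolute constant. Taking $\rho$ large in terms of $\varepsilon$ gives b). □

**Remark 3** The result does not rely on a lack of strict feasibility. Replacing $h$ by $h-\epsilon$ lowers every objective value in (2) by $\epsilon$. For small $\epsilon>0$, part c) persists and the inequality in b) becomes strict.

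## 5 Connection with previous results from the literature

### 5.1 Case of two-stage linear systems

Let $C$ be a matrix with $m$ rows, and consider the system with fixed recourse

$$\forall z\in\mathcal Z\quad\exists y:\qquad Cy\ge A(x)z+b(x). \tag{22}$$

Suppose that $\mathcal Z$ is a symmetric polytope, described as in Assumption 1 by $N_0$ linear inequalities. A *lifted affine rule* is a policy $y=R\xi$ for $\xi\in\mathcal C_1$, as in Chen and Zhang [10]. The duality between affine rules and linearization is known [1, 7], and it transfers our bounds.

**Corollary 1** *Let $s=1$ and $N=\max\{N_0,3m+2\}$. If (22) holds on $\kappa n^{3/4}\mathcal Z$, then some lifted affine rule is feasible on $\mathcal Z$. For systems and descriptions of size polynomial in $L$, the exponent $3/4$ cannot be lowered.*

*Proof* We may assume that $C$ has at most $m$ columns. Let $h$ be the indicator function of $\{u:\exists y,\ Cy\ge u\}$. Then

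$$\operatorname{epi}h^*=\{(w,w_0):\ w\ge0,\ C^\top w=0,\ w_0\ge0\}.$$

A rule $R$ is feasible exactly when every row of $CR-A(x)P-b(x)e_0^\top$ lies in $\mathcal C^*$. If there is no such rule, Farkas' lemma gives $\xi^1,\dots,\xi^m\in\mathcal C$ with

$$\sum_iC_{il}\,\xi^i=0\quad\forall l,\qquad\sum_ie_i^\top\big(A(x)P+b(x)e_0^\top\big)\xi^i>0 .$$

For any $\xi^0\in\mathcal C_1$, the matrix with columns $\xi^0,\xi^1,\dots,\xi^m,0$ lies in $\Theta_\otimes$ and violates (2). This contradicts Theorem 1.

For sharpness, take the instance of Theorem 3, and write the cone over $\mathcal G_2$ as $\{\zeta:D\zeta\ge0\}$. By linear programming duality, $h(z)\le0$ holds exactly when the linear function $\zeta\mapsto\theta\mathbf 1^\top\zeta-z^\top y(\zeta)$ is a nonnegative combination of the rows of $D$. This is a system (22) of polynomial size, with the multipliers as recourse variables. A lifted affine rule would express $\theta(\mathbf 1^\top\xi)(\mathbf 1^\top\zeta)-z(\xi)^\top y(\zeta)$ as a sum of products of valid linear inequalities. Linearizing with $\Pi$ would give $\theta-\operatorname{Tr}\hat M\ge0$, which is false. □

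Stronger guarantees are known under sign conditions. Bertsimas and Goyal [6] obtain a square-root bound for covering problems, and El Housni et al. [12] obtain polylogarithmic bounds for packing structures. Those bounds compare objective values. Corollary 1 concerns feasibility and allows coefficients of any sign.

### 5.2 Case when the uncertainty set has few facets

Suppose that, in addition to Assumption 1, $\mathcal Z=\{z:|d_i^\top z|\le1,\ i\in[N]\}$. Lemma 1 then gives

$$|\delta^\top M\gamma|\le\nu\,|\delta|_{\mathcal X}\max_i|d_i^\top\gamma| .$$

For $\nu>0$, Lemma 3 applies to $M/\nu$ itself, with the thin sets $\mathcal X$ and $\{d_1,\dots,d_N\}$. The tightness factor improves to $\kappa^2\sqrt n$. Hence uncertainty sets as in Theorem 3, with $\varepsilon<1/4$, must have superpolynomially many facets, although their lifted descriptions are small.

### 5.3 Connection to tensor products and oracle bounds

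The set $\Theta_\otimes$ is a slice of the maximal tensor product of $\mathcal C$ and $\mathcal D$, while the exact constraint corresponds to their minimal tensor product. Aubrun et al. [2] prove that, for proper cones, the two coincide exactly when one of the cones is simplicial. Theorems 1 and 3 quantify their difference on bilinear forms of given rank when both cones have few facets. Lemma 3 is related to the theorem of Figiel et al. [13] that a symmetric polytope cannot have both few vertices and few facets. The correlations in Sect. 4 are built from Hadamard versions of the non-signalling boxes of Popescu and Rohrlich [18].

For polyhedral descriptions of polynomial size, the approximation in Theorem 1 is a linear program of polynomial size. Its factor is polynomially smaller than the oracle bound of Eisenbrand et al. [11]. Hopkins and Tiegel [15] also exploit an explicit description, to improve approximation factors for $2\to q$ matrix norms. Their short list of test directions resembles our conditional points. Their setting has a Euclidean ball and a fixed norm, whereas (2) is one convex condition that covers all $x$ at once.

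## 6 Conclusion

For symmetric uncertainty sets and polynomial-size descriptions by cones of bounded dimension, the worst-case tightness exponent of RPT with all pairwise products is exactly $3/4$. The LMI on the moment matrix leaves this exponent unchanged. Multiplying the constraints of the conjugate by squares and by pairwise products of the uncertainty constraints lowers it to at most $2/3$. For modeling, the results show that auxiliary variables should be introduced before the constraints are multiplied, since without them the factor can be as large as $L$.

## References

1. Ardestani-Jaafari, A., Delage, E.: Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. INFORMS J. Comput. **33**(3), 1138–1161 (2021)
2. Aubrun, G., Lami, L., Palazuelos, C., Plávala, M.: Entangleability of cones. Geom. Funct. Anal. **31**, 181–205 (2021)
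3. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
4. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**(3), 811–833 (2002)
5. Ben-Tal, A., Nemirovski, A., Roos, C.: Robust solutions of uncertain quadratic and conic-quadratic problems. SIAM J. Optim. **13**(2), 535–560 (2002)
6. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
7. Bertsimas, D., den Hertog, D., Pauphilet, J., Zhen, J.: Robust convex optimization: A new perspective that unifies and extends. Math. Program. (2022). doi:10.1007/s10107-022-01881-w
8. Bertsimas, D., Sim, M.: Tractable approximations to robust conic optimization problems. Math. Program. **107**, 5–36 (2006)
9. Brandão, F.G.S.L., Harrow, A.W.: Quantum de Finetti theorems under local measurements with applications. Commun. Math. Phys. **353**, 469–506 (2017)
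10. Chen, X., Zhang, Y.: Uncertain linear programs: Extended affinely adjustable robust counterparts. Oper. Res. **57**(6), 1469–1482 (2009)
11. Eisenbrand, F., Rothvoss, T., Russo, M., Skorupinski, R.: Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183 (2026)
12. El Housni, O., Foussoul, A., Goyal, V.: LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. Math. Program. **206** (2024)
13. Figiel, T., Lindenstrauss, J., Milman, V.D.: The dimension of almost spherical sections of convex bodies. Acta Math. **139**, 53–94 (1977)
14. Hildebrand, R.: An LMI description for the cone of Lorentz-positive maps II. Linear Multilinear Algebra **59**(7), 719–731 (2011)
15. Hopkins, S.B., Tiegel, S.: Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications. arXiv:2605.25303 (2026)
16. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
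17. Pisier, G.: Factorization of Linear Operators and Geometry of Banach Spaces. American Mathematical Society (1986)
18. Popescu, S., Rohrlich, D.: Quantum nonlocality as an axiom. Found. Phys. **24**, 379–385 (1994)
19. Renner, R.: Symmetry of large physical systems implies independence of subsystems. Nat. Phys. **3**, 645–649 (2007)
20. Roos, E., den Hertog, D., Ben-Tal, A., de Ruiter, F.J.C.T., Zhen, J.: Tractable approximation of hard uncertain optimization problems. Optimization Online (2018)
21. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
22. Xu, G., Hanasusanto, G.A.: Improved decision rule approximations for multistage robust optimization via copositive programming. Oper. Res. **73** (2025)
23. Zhen, J., de Moor, D., den Hertog, D.: Reformulation-perspectification-technique: An extension of the reformulation-linearization-technique. Optimization Online (2021)
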